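# Explicit Free Matrices and Optimal Spreading for Encoded Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In encoded distributed optimization, the data are multiplied by a tall matrix $S$ and split among $m$ nodes, and failed nodes are ignored. Random encodings tolerate a constant fraction of failures at constant redundancy, but a direct check of a given matrix involves exponentially many failure patterns. We show how to remove the randomness when the nodes are large. Our main result is a deterministic polynomial-time construction of any fixed number of orthogonal matrices that imitate free group generators in operator norm. The guarantee holds, to any fixed accuracy and degree, for all polynomials with $D\times D$ matrix coefficients at once, and the matrices have dimension polynomial in $D$. For fixed redundancy $\beta>1$ and accuracy $\epsilon>0$, the same construction gives a tight frame whose blocks satisfy $m^{-1/2}\sum_i\|S_iv\|\ge(\sqrt{1-1/\beta}-\epsilon)\|v\|$ for all $v$. This requires at least $m^C$ rows per node, where $C=C(\beta,\epsilon)$ is a very large constant. No tight frame of redundancy $\beta$ can exceed the constant $\sqrt{1-1/\beta}+m^{-1/2}$. In this regime, the frame matches the limiting guarantee of Haar-random encoding, to the chosen accuracy, for every failure pattern.**

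## I. Introduction

Large optimization problems are often solved on clusters in which some nodes are slow or unavailable. Karakus, Sun and Diggavi [1] proposed to handle this by encoding the data linearly and running an unmodified solver on the surviving nodes. The quality of the solution is then governed by the condition number of the surviving part of the encoding matrix. Closely related spectral conditions control intermittent stragglers [2] and define numerically erasure-robust frames [3].

The design problem in [1] is to find a matrix of constant redundancy whose worst-case error depends only on the fraction of failed nodes. Random matrices achieve this asymptotically. The deterministic bound of [1], for equiangular tight frames in $\mathbb R^n$, allows only $O(\sqrt n)$ lost rows. A dimension-free bound was conjectured there for Paley frames.

Other explicit constructions also fall short of this goal.

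- The recent restricted isometries of [4] reach sparsity $n^{2/3-o(1)}$.
- The embeddings of Indyk [5] and of Fawzi, Hayden and Sen [6] have growing redundancy. It is polylogarithmic in the block setting that concerns us.
- The subspaces of [7] have constant redundancy but growing distortion, and those of [8] use polynomially many random bits.
- Tight fusion frames built from Young tableaux can be analyzed exactly [9], but the nontrivial ones have dimension exponential in $m$.

We know of no published deterministic polynomial-time construction that has constant redundancy, polynomial block size, and bounded error under a linear number of failures.

The sharp spectral behavior of Haar matrices is explained by strong convergence to free operators [10]. O'Donnell and Wu [12] derandomized the corresponding theorem for permutations [11], for all polynomials whose matrix coefficients have a *fixed* size. Wang, Lau and Zhou [13] find a good outcome of one *given* random matrix model. Encoding requires more, since the coefficients describe the failure pattern. Their size grows with $m$, and there are exponentially many of them.

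We make three contributions. First, we derandomize strong convergence uniformly over all coefficients of size $D$, in time and dimension polynomial in $D$. The number of generators, the degree and the accuracy are fixed. Second, for fixed redundancy and accuracy and at least $m^C$ rows per node, we construct a tight frame that spreads every vector over the nodes. One inequality controls all failure patterns, and the frame has a fast transform. Third, we show that the constant in this inequality is asymptotically optimal among tight frames, and that Paley frames with consecutive rows on each node admit no dimension-free bound.

Several ingredients come from earlier work. Combining unbiased bases with extractors is due to Indyk [5]; see also [6]. The reduction to nonbacktracking operators follows [11]. Trace moments of finite quotients of the free group are used for derandomization in [14]. Alternating two operations, each of which repairs the loss caused by the other, is in the spirit of [15]. The main new steps are a matrix that moves every low-rank subspace away from every other (Theorem 4), and an iteration that uses it to remove spectral outliers (Theorem 3).

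Section II gives the model. Section III states the constructions, Section IV the lower bounds, and Section V the limitations. The proofs are in the appendices.

## II. Model and Preliminaries

We follow [1]. Let $\theta^*$ minimize $\|X\theta-y\|^2$ over a convex set $\mathcal C$, where $X$ has $n$ rows. Node $i\in[m]$ stores $S_i[X\;\,y]$, with $S_i\in\mathbb R^{\ell\times n}$. The blocks form the matrix $S$, whose redundancy is $m\ell/n$.

When the nodes in $A\subseteq[m]$ fail, the system returns a minimizer $\hat\theta$ of $\|S_{A^c}(X\theta-y)\|^2$ over $\mathcal C$. The *worst-case relative error* $\gamma(S,e)$ is the least $\gamma$ such that
$$\|X\hat\theta-y\|^2\le\gamma\,\|X\theta^*-y\|^2$$
for all $X$, $y$, $\mathcal C$ and all $A$ with $|A|=e$. Rescaling $S$ does not change it. We call $S$ *tight* if $S^\top S=I$, without requiring equal row norms.

The following is a form of the classical Kantorovich inequality.[^1]

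*Proposition 1:* If $\kappa$ is the largest condition number of $S_{A^c}$ over $|A|=e$, then $\gamma(S,e)=\frac14(\kappa+\kappa^{-1})^2$.

[^1]: The lower bound $(1+\kappa)^2/4$ in [1, Theorem 4] should read $(1+\kappa^2)/4$, which is the value of the test vector at the end of its proof.

Let $F_t$ be the free group on $t$ generators. A *letter* is a generator or its inverse, and $|w|$ is the reduced length of a word $w$. All representations are real orthogonal, and $\lambda$ is the left regular representation on $\ell_2(F_t)$. For a polynomial $p=\sum_w a_w\otimes w$ with matrix coefficients, put $p(\pi)=\sum_w a_w\otimes\pi(w)$.

A *nonbacktracking pencil* is a sum $B=\sum_x b_x\otimes x$ over letters such that $b_xb_{x^{-1}}=0$ for every $x$. For $w=x_1\cdots x_r$ write $b_w=b_{x_1}\cdots b_{x_r}$. This product vanishes unless the word is reduced. Let $\mathcal B(D,K)$ be the set of such pencils with $D\times D$ coefficients that satisfy $\|B(\lambda)^r\|\le K$ for all $r\ge0$.

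A family of matrices with size parameter $D\geq 2$ is *explicit* if a deterministic algorithm produces, in time $D^{O(1)}$:

- their entries, which are rational;
- linear circuits for them and their transposes that use $O(\log D)$ operations per coordinate.

In particular, the dimension is $D^{O(1)}$. Constants may depend on every parameter declared fixed. An operator defined on some factors of a tensor product acts as the identity on the others.

## III. Explicit Free Matrices and Encodings

Our first result is the general derandomization.

*Theorem 1:* Fix integers $t,s\ge1$ and $\epsilon>0$. For every $D\ge2$ there is an explicit representation $\pi$ of $F_t$ such that
$$(1-\epsilon)\|p(\lambda)\|\le\|p(\pi)\|\le(1+\epsilon)\|p(\lambda)\|$$
for all $p=\sum_{|w|\le s}a_w\otimes w$ with $a_w\in\mathbb R^{D\times D}$.

The coefficients may be chosen after seeing $\pi$. For this reason the dimension must exceed $D$ when $t\ge2$ and $\epsilon<0.15$. Otherwise the choice $a_x=\pi(x)$, over all letters, gives norm $2t$ in $\pi$ and $2\sqrt{2t-1}$ in $\lambda$. Polynomial dimension is therefore optimal up to the exponent.

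Next we give the encoding.

*Theorem 2:* Fix $\beta>1$ and $\epsilon>0$. There are a constant $C$ and a deterministic algorithm with the following property. Given $m\ge2$, $\ell\ge m^C$ and $n\le m\ell/\beta$, it outputs in time $(m\ell)^{O(1)}$ a tight $S\in\mathbb Q^{m\ell\times n}$ such that
$$\frac1{\sqrt m}\sum_{i=1}^m\|S_iv\|\ \ge\ \Big(\sqrt{1-1/\beta}-\epsilon\Big)\|v\|\qquad\text{for all }v\in\mathbb R^n.\tag{1}$$
Multiplication by $S$ takes $O(m\ell\log m)$ arithmetic operations.

Inequality (1) says that the profile $(\|S_iv\|)_{i\in[m]}$ lies within a fixed angle of the constant vector. It thus constrains $\sum_iw_iS_i^\top S_i$ for every choice of node weights. Weights in $\{0,1\}$ give the following.

*Corollary 1:* In Theorem 2, let $\epsilon<\sqrt{1-1/\beta}$ and put
$$\varphi=\arccos\big(\sqrt{1-1/\beta}-\epsilon\big),\qquad \psi=\arcsin\sqrt{e/m}.$$
If $\psi+\varphi<\pi/2$, then for every $A$ with $|A|=e$ the singular values of $S_{A^c}$ lie between $\cos(\psi+\varphi)$ and $\cos(\max\{\psi-\varphi,0\})$. Consequently
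$$\gamma(S,e)\le\tfrac14\big(\kappa+\kappa^{-1}\big)^2,\qquad \kappa=\frac{\cos(\max\{\psi-\varphi,0\})}{\cos(\psi+\varphi)}.$$

At $\epsilon=0$ these endpoints are the limiting extreme singular values for a Haar-random tight frame [16]. Any fixed failure fraction below $1-1/\beta$ is tolerated with bounded error once $\epsilon$ is small. Above that fraction, a matrix of redundancy $\beta$ has fewer than $n$ surviving rows.

For $\beta=2$ and $\epsilon\to0$, the bound tends to $9/8$ for a vanishing fraction of failures, and to about $4.25$ when a quarter of the nodes fail. With $\epsilon=0.005$ it gives
$$\gamma(S,e)\le\Big(\frac{2}{1-2\sqrt{e/m}}\Big)^2\qquad\text{for } e<m/4,$$
since $\kappa\le2$ for $e\le m/16$ and $\kappa\le4$ for $e\le m/4$. This is the inequality of [1, Conjecture 1], for our frame in place of the Paley frame.

Both theorems follow from a statement about pencils.

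*Theorem 3:* Fix $t\ge1$, $K\ge1$ and $\Lambda>1$. There is a constant $C$ such that, for every $D\ge2$, an explicit representation $\pi$ of $F_t$ satisfies
$$\|B(\pi)^r\|\le C\Lambda^r\qquad\text{for all }B\in\mathcal B(D,K)\text{ and }r\ge0.$$

The proof lowers $\Lambda$ in small steps. Tensoring with a finite group of large girth preserves the current bound and confines the large singular values to a subspace of small relative dimension. A small rotation then makes vectors leak out of that subspace. The subspace depends on $B$, so the rotation has to work for all such subspaces at once.

Let $\mathcal R(n,\alpha)$ be the set of orthogonal projections on $\mathbb R^n$ of rank at most $n^{1-\alpha}$, and let $\mathcal D(n,\alpha)$ be the diagonal ones. Orthogonal matrices $J_1,\dots,J_q$ on $\mathbb R^n\otimes\mathbb R^{n'}$ are said to *$\eta$-separate* a class of projections on $\mathbb R^n$ if
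$$\|\Pi J_aJ_b^\top\Pi'\|\le\eta$$
for all $a\ne b$ and all $\Pi,\Pi'$ in the class.

*Theorem 4:* Fix $q\ge2$ and $\alpha,\eta\in(0,1)$. For every sufficiently large power $n$ of $4$, there are explicit $J_1,\dots,J_q$ that $\eta$-separate $\mathcal R(n,\alpha)$. Their dimension is a power of $4$.

## IV. Lower Bounds

The constant in (1) cannot be improved as $m$ grows.

*Proposition 2:* Every tight $S$ of redundancy $\beta$ has a unit vector $v$ with
$$\frac1{\sqrt m}\sum_i\|S_iv\|\le\sqrt{1-1/\beta}+\frac1{\sqrt m}.$$

The Paley frame in its natural order cannot replace our construction.

*Proposition 3:* Fix an odd $m\ge3$. For primes $q\equiv1\pmod4$ with $m\mid q+1$, let $S$ be the Paley frame of [1]. Order its rows $0,1,\dots,q-1$, with the isolated vertex last, and place consecutive rows on each node. Then $\gamma(S,1)\to\infty$ as $q\to\infty$.

Thus [1, Conjecture 1] fails for this placement. The proposition says nothing about other orderings.

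## V. Limitations

The exponents in Theorems 1–3 come from a recursion whose depth grows as the accuracy improves. They are far too large for practice, and we have not estimated them. The frames are not claimed to be equiangular. The case $\ell=1$, which is the problem of explicit Euclidean sections of $\ell_1$ with constant redundancy and distortion, is not resolved here. Finally, Proposition 2 establishes optimality of (1). We do not claim that Corollary 1 minimizes $\gamma(S,e)$ over all encodings for each $e$.

## Appendix A: Standard Tools

Symbols are local to each appendix. Logarithms are to base $2$, $E_{a,b}$ denotes a matrix unit, and $H$ is the orthogonal Walsh–Hadamard matrix. A bounded number of sums, products and tensor products of explicit matrices is explicit. So is a direct sum of polynomially many members of one explicit family.

**(F1) Nearly orthogonal projections.** If projections $P_1,\dots,P_h$ satisfy $\|P_iP_j\|\le1/h$ for $i\ne j$, then $\sum_iP_i\preceq2I$. Indeed, the sum has the same norm as the block matrix $[P_iP_j]$.

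**(F2) Unbiased bases** [17]. If $N$ is a power of $4$, there are $N/2$ explicit orthogonal $N\times N$ matrices $K_i$ such that $K_iK_j^\top$ has entries $\pm N^{-1/2}$ for $i\ne j$. Each is $H$ times a diagonal sign matrix. They $N^{-1/6}$-separate $\mathcal D(N,2/3)$.

**(F3) Samplers.** Let $n$ be a large power of $4$ and $N=n^{12}$. There is a polynomial-time map $\mathrm{Ext}:[N]\times[d]\to\mathbb Z_n$, where $d$ is a power of $4$ with $\log n\le d\le(\log n)^{C_0}$ and $C_0$ is absolute, such that for every $f:\mathbb Z_n\to[0,1]$,
$$\Big|\frac1d\sum_if(\mathrm{Ext}(u,i))-\frac1n\sum_zf(z)\Big|\le\frac1{\log n}$$
for all but at most $2n^2$ values of $u$.

To obtain it, take the extractor of [18] with source length $12\log n$, min-entropy $2\log n$, output length $\log n$ and error $1/\log n$. Its seed length is $O(\log\log n)$. If $n^2$ values of $u$ violated the bound in the same direction, the uniform distribution on them would contradict the extractor property.

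**(F4) Large girth** (cf. [19]). For fixed $t$ and every $g$, one can construct in time $2^{O(g)}$ a homomorphism from $F_t$ to a finite group $G$ whose kernel contains no nontrivial word of length at most $g$. We say that $G$ has girth greater than $g$. Its order is a power of $4$ between $2^g$ and $2^{O(g)}$.

For this, embed $F_t$ in the free group generated by $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose. Words of length at most $g$ have entries of size $2^{O(g)}$. Reduce modulo $2^k$ for a sufficiently large odd $k=O(g)$. Take for $G$ the matrices in $SL_2(\mathbb Z/2^k)$ congruent to $I$ modulo $2$, a group of order $2^{3(k-1)}$. We write $\mathrm{reg}_G$ for the resulting representation of $F_t$ on $\mathbb R^G$.

**(F5) Fell absorption** [20]. For every representation $\tau$, the representation $\tau\otimes\lambda$ is equivalent to a multiple of $\lambda$.

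**(F6) Noncommutative Khintchine inequality** [20]. If $Z=\sum_j\omega_jA_j$ with independent uniform signs $\omega_j$, then
$$\mathbb E\,\mathrm{Tr}(ZZ^\top)^k\le C_k\max\Big\{\mathrm{Tr}\big(\textstyle\sum_jA_jA_j^\top\big)^k,\ \mathrm{Tr}\big(\sum_jA_j^\top A_j\big)^k\Big\}.$$

**(F7) Exhaustive search.** Every orthogonal $d\times d$ matrix is a product of at most $d$ reflections. Rounding their normals gives a net of any fixed accuracy that consists of $\exp(d^{O(1)})$ rational orthogonal matrices. The searches below therefore take time $\exp(d^{O(1)})$. We use them only for $d=(\log\log n)^{O(1)}$, where $n$ is the size parameter. The time is then polynomial in $n$, and dense multiplication costs $O(\log n)$ per coordinate.

We also need a case of the Haagerup–Buchholz inequality [21], [22].

*Lemma 1:* Every nonbacktracking pencil satisfies
$$\|B(\lambda)^r\|\le\sum_{a=0}^r\Big\|\sum_{|w|=a}b_w^\top b_w\Big\|^{1/2}\,\Big\|\sum_{|w|=r-a}b_wb_w^\top\Big\|^{1/2}.$$

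*Proof:* Let $l_x$ send $\delta_w$ to $\delta_{xw}$ if $xw$ is reduced, and to $0$ otherwise. These partial isometries have orthogonal ranges, and $\lambda(x)=l_x+l_{x^{-1}}^\top$. Hence $B(\lambda)=B_++B_-$, where $B_+=\sum_xb_x\otimes l_x$ and $B_-=\sum_xb_x\otimes l_{x^{-1}}^\top$.

Since $b_xb_{x^{-1}}=0$, we have $B_-B_+=0$, and so $B(\lambda)^r=\sum_aB_+^aB_-^{r-a}$. Products of the $l_x$ along distinct words of equal length have orthogonal ranges. This bounds $\|B_+^a\|$ and $\|B_-^{r-a}\|$ by the two stated factors. ∎

## Appendix B: Proof of Theorem 4

The next lemma converts a family in which most pairs work for each test into a few matrices that work for every test.

*Lemma 2:* Let $\mathcal P$ be a class of projections on $\mathbb R^n$, and let $h\ge2q$ be a power of $4$. Let $O_u$, $u\in[N]$, be orthogonal matrices on $\mathbb R^n\otimes\mathbb R^{n'}$. Suppose that for some $\alpha'>0$:

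(a) for all $\Pi,\Pi'\in\mathcal P$ and all $u$, at most $N^{1-\alpha'}$ indices $v$ have $\|\Pi O_uO_v^\top\Pi'\|>1/h$;

(b) matrices $K_1,\dots,K_h$ on $\mathcal H=\mathbb R^N\otimes\mathbb R^{N'}$ $(1/h)$-separate $\mathcal D(N,\alpha')$.

Then the matrices $J_1,\dots,J_q$ defined in (2) below $3h^{-1/2}$-separate $\mathcal P$.

*Proof:* Work on $(\mathbb R^n\otimes\mathbb R^{n'})\otimes\mathbb R^h\otimes\mathcal H^{\otimes q}$. Let $P^a_{i,u}$ be the projection $K_i^\top E_{u,u}K_i$ on the $a$th copy of $\mathcal H$. For fixed $a$ and $i$, these projections are mutually orthogonal and sum to $I$. Take $H_1,\dots,H_q$ on $\mathbb R^h$ from (F2), and define the orthogonal matrices
$$J_a=\Big(\sum_{i\in[h]}\sum_{u\in[N]}O_u\otimes E_{i,i}\otimes P^a_{i,u}\Big)H_a.\tag{2}$$

Fix $a\ne b$ and $\Pi,\Pi'\in\mathcal P$. With respect to $\mathbb R^h$, block $(i,j)$ of $\Pi J_aJ_b^\top\Pi'$ is
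$$\pm h^{-1/2}\sum_{u,v}\Pi O_uO_v^\top\Pi'\otimes P^a_{i,u}P^b_{j,v}.$$
As $(u,v)$ varies, the products $P^a_{i,u}P^b_{j,v}$ are mutually orthogonal projections, because their factors act on different copies of $\mathcal H$.

Call $(u,v)$ *bad* if $\|\Pi O_uO_v^\top\Pi'\|>1/h$. The other pairs contribute norm at most $h^{-3/2}$ to each block, and so at most $h^{-1/2}$ to the whole matrix.

The bad pairs contribute blocks $h^{-1/2}Q_{ij}Z_{ij}Q_{ij}$, where $\|Z_{ij}\|\le1$ and
$$Q_{ij}=\sum_{(u,v)\text{ bad}}P^a_{i,u}P^b_{j,v}.$$
By (a), (b) and (F1),
$$\sum_jQ_{ij}=\sum_uP^a_{i,u}\Big(\sum_j\ \sum_{v:\,(u,v)\text{ bad}}P^b_{j,v}\Big)\preceq2I.$$
Transposing shows that (a) also bounds the number of bad $u$ for each $v$. Hence $\sum_iQ_{ij}\preceq2I$ as well.

For unit vectors $y=(y_i)$ and $z=(z_j)$, the Cauchy–Schwarz inequality now bounds the bad contribution by
$$h^{-1/2}\sum_{i,j}\|Q_{ij}y_i\|\,\|Q_{ij}z_j\|\le2h^{-1/2}.\qquad∎$$

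We apply the lemma first to diagonal projections and then to all projections. In both cases $h\ge\max\{2q,9/\eta^2\}$ is a fixed power of $4$.

*Lemma 3:* Theorem 4 holds with $\mathcal D(n,\alpha)$ in place of $\mathcal R(n,\alpha)$.

*Proof:* Take $N$, $d$ and $\mathrm{Ext}$ from (F3), and put $\alpha_0=1/(2C_0)$. Suppose we have a pair of matrices that $(1/h)$-separates $\mathcal D(d,\alpha_0)$. Let $U$, on $\mathbb R^d\otimes\mathbb R^{d'}$, be the first times the transpose of the second. Let $T_u$ be the permutation
$$(z,i)\mapsto(z+\mathrm{Ext}(u,i),\,i)$$
of $\mathbb Z_n\times[d]$, and set $O_u=T_uUT_u^\top$.

To check (a), fix $u$ and sets $X,X'\subseteq\mathbb Z_n$ of size at most $n^{1-\alpha}$. Write $\Pi_X$ for the coordinate projection onto $X$. The matrix $O_u$ changes the coordinate $z$ only by differences $\mathrm{Ext}(u,i)-\mathrm{Ext}(u,j)$. Hence there is a set $Y\supseteq X'$ with
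$$\Pi_XO_u=\Pi_XO_u\Pi_Y,\qquad |Y|\le(d^2+1)n^{1-\alpha}\le n/\log n.$$
It follows that
$$\|\Pi_XO_uO_v^\top\Pi_{X'}\|\le\|\Pi_YO_v\Pi_Y\|=\max_z\|\Pi_{I_z}U\Pi_{I_z}\|,$$
where $I_z=\{i:z+\mathrm{Ext}(v,i)\in Y\}$.

Apply (F3) to the $n$ translates of $Y$. For all but at most $2n^3\le N^{1/3}$ indices $v$, every $I_z$ has size at most $2d/\log n\le d^{1-\alpha_0}$. For these $v$ the norm is at most $1/h$. Thus (a) holds with $\alpha'=2/3$, and (F2) supplies (b).

Lemma 2 therefore reduces the problem of size $n$ to a problem of the same kind, with fixed parameters, of size $(\log n)^{O(1)}$. After two reductions we need a pair that $\zeta$-separates $\mathcal D(d_2,\alpha_0)$, where $\zeta$ is fixed and $d_2=(\log\log n)^{\Theta(1)}$.

For Haar-random $U$ of size $d_2$ and fixed unit vectors $y,z$,
$$\mathbb P\big(|y^\top Uz|>\zeta/4\big)\le2e^{-\Omega(\zeta^2d_2)}.$$
Take a $1/4$-net of the unit sphere on each support of size at most $d_2^{1-\alpha_0}$. These nets have $e^{o(d_2)}$ points in total. By a union bound, some pair $(U,I)$ $(\zeta/2)$-separates $\mathcal D(d_2,\alpha_0)$. The search in (F7), testing all pairs of supports, then finds a pair that $\zeta$-separates it. ∎

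*Proof of Theorem 4:* Let $k=\lceil4/\alpha\rceil$. For sign vectors $\xi,\omega\in\{\pm1\}^n$, consider the symmetric orthogonal matrix
$$O=\mathrm{diag}(\xi)\,H\,\mathrm{diag}(\omega)\,H\,\mathrm{diag}(\xi)=\sum_j\omega_jy_jy_j^\top,$$
where the $y_j$ are the columns of $\mathrm{diag}(\xi)H$.

Fix $\Pi,\Pi'\in\mathcal R(n,\alpha)$, and first let all signs be independent. For $A_j=\Pi y_jy_j^\top\Pi'$ we have
$$\sum_jA_jA_j^\top\preceq\max_j\|\Pi'y_j\|^2\,I,\qquad\sum_jA_j^\top A_j\preceq\max_j\|\Pi y_j\|^2\,I.$$
Applied to vectors, (F6) gives $\mathbb E\|\Pi y_j\|^{2k}\le C_k(\mathrm{Tr}\,\Pi/n)^k\le C_kn^{-4}$, and likewise for $\Pi'$. Applying (F6) to $\omega$ then gives
$$\mathbb E\,\mathrm{Tr}(\Pi O\Pi'O\Pi)^k\le C_k\,n\sum_j\mathbb E\big(\|\Pi y_j\|^{2k}+\|\Pi'y_j\|^{2k}\big)\le2C_k^2n^{-2}.$$

The trace has degree at most $4k$ in each of $\xi$ and $\omega$. The bound therefore persists when they are drawn independently from a $4k$-wise independent space. Taking one bit of the values of a polynomial of degree less than $4k$ over $\mathbb F_n$ gives such a space of size $n^{4k}$.

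We obtain $N=n^{8k}$ matrices $O_v$. By Markov's inequality, for large $n$ at most $N/n$ of them have $\|\Pi O_v^\top\Pi'\|>1/h$. Since $O_u^\top\Pi O_u$ is also in $\mathcal R(n,\alpha)$, condition (a) holds with $\alpha'=1/(8k)$. Lemma 3 supplies (b), and Lemma 2 completes the proof. All dimensions used are powers of $4$. ∎

## Appendix C: Proof of Theorem 3

Fix $t$ and $K$. Call $\Lambda>1$ *attainable* if Theorem 3 holds for it with representations whose dimension is a power of $4$. Every $B\in\mathcal B(D,K)$ has $\|b_x\|\le\|B(\lambda)\|\le K$, so the trivial representation attains $2tK$.

*Lemma 4:* Let $\Lambda$ be attainable, and let $c,s>0$ be rational with $c^2+s^2=1$. Then every
$$\Lambda'>\Lambda_1:=\max\{c\Lambda,\ 1+4tK^2s\}$$
is attainable.

The lemma implies the theorem. Suppose that the infimum $\Lambda_*$ of the attainable values exceeds $1$. Choose $(c,s)$ with $1+4tK^2s<\Lambda_*$, and then an attainable $\Lambda<\Lambda_*/c$. This gives $\Lambda_1<\Lambda_*$, a contradiction.

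*Proof of Lemma 4:* Let $C$ be the constant for $\Lambda$. Fix an integer $L\geq 1$ such that
$$1+2K\Lambda_1^L+4K^2C(L+1)^2\Lambda_1^L\le(\Lambda')^L.\tag{3}$$
Padding the coefficients with zeros, we may assume that $D$ exceeds any given constant.

*Step 1: The large singular values lie on a small subspace.* Let $k=\lceil2\log D\rceil$. By (F4), take a fixed group $\Gamma$ of girth greater than $L$, and a group $G$ of order $D^{O(1)}$ and girth greater than $2kL$. Let $\pi_0$ attain $\Lambda$ for coefficients of size $D|\Gamma||G|$. Put $\sigma=\mathrm{reg}_G\otimes\pi_0$, of dimension $n_0=D^{\Theta(1)}$.

Fix $B\in\mathcal B(D,K)$ and let $M_0=B(\mathrm{reg}_\Gamma\otimes\sigma)$. By (F5), the pencil with coefficients $b_x\otimes\mathrm{reg}_\Gamma(x)\otimes\mathrm{reg}_G(x)$ belongs to $\mathcal B(D|\Gamma||G|,K)$. Hence $\|M_0^r\|\le C\Lambda^r$.

Nontrivial words of length at most $2kL$ have trace zero in $\mathrm{reg}_G$. For $1\le r\le L$, the normalized trace of $((M_0^r)^\top M_0^r)^k$ therefore equals its value in $\lambda$, which is at most $K^{2k}$. So at most a fraction $4^{-k}\le D^{-4}$ of the singular values of $M_0^r$ exceed $2K$. Splitting the singular value decomposition gives
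$$M_0^r=Y_r+Z_r,\qquad\|Y_r\|\le2K,\quad\|Z_r\|\le C\Lambda^r,\quad\mathrm{rank}\,Z_r\le|\Gamma|n_0D^{-3}.\tag{4}$$
Set $Y_0=I$ and $Z_0=0$.

Each left or right singular vector of $Z_r$ consists of $D|\Gamma|$ components in $\mathbb R^{n_0}$. Let $\Pi$ be the projection of $\mathbb R^{n_0}$ onto the span of all these components, over nonzero singular values and $r\le L$. Then
$$Z_r=\Pi Z_r\Pi,\qquad\mathrm{rank}\,\Pi\le2L|\Gamma|^2n_0D^{-2}\le n_0/D.$$
The projection $\Pi$ depends on $B$, but it is used only in the analysis.

*Step 2: The new representation.* An *edge* is a pair $(x,g)$, with $x$ a generator and $g\in\Gamma$. It joins $g$ to $xg$. Number the edges $j=1,\dots,t|\Gamma|$, and let $\eta>0$ be a constant to be chosen in Step 4.

For each $j$ in turn, we append a tensor factor to $\mathbb R^{n_{j-1}}$ to obtain $\mathbb R^{n_j}$. On this space we construct $J_j$ with
$$J_j^\top=-J_j,\qquad J_j^2=-I,\qquad\|QJ_jQ'\|\le\eta\tag{5}$$
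for all projections $Q,Q'$ on $\mathbb R^{n_{j-1}}$ of rank at most $n_{j-1}/D$.

Inductively $n_{j-1}=D^{O(1)}$, so these projections lie in $\mathcal R(n_{j-1},\alpha_j)$ for a constant $\alpha_j>0$. Theorem 4 with $q=2$ gives an orthogonal $O$ with $\|QOQ'\|\le\eta$ for all of them. Take
$$J_j=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix}\otimes I_2.$$

For each generator $x$, define
$$\pi(x)=\sum_{g\in\Gamma}E_{xg,g}\otimes\sigma(x)\big(cI+sJ_{(x,g)}\big).$$
This matrix is orthogonal by (5). The number of edges is constant, so $\pi$ is explicit. Its dimension is a power of $4$, and it does not depend on $B$. Moreover,
$$B(\pi)=cM_0+sM_1,\qquad M_1=\sum_xb_x\otimes\tau_x.$$
Here $\tau_x=\sum_gE_{xg,g}\otimes\sigma(x)J_{(x,g)}$ for a generator $x$, and $\tau_{x^{-1}}=\tau_x^\top$. In particular $\|M_1\|\le2tK$.

*Step 3: Vectors that leave the subspace do not return.* Let $W$ be a product of at most $L$ factors $M_0$ and $M_1$, with at least one $M_1$. We claim that
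$$\|\Pi W\Pi\|\le(2tK)^L\eta.\tag{6}$$

Expand $W$ over words. Only reduced words $w$ occur, and each contributes $b_w\otimes\sum_gE_{wg,g}\otimes O_g$. The matrix $O_g$ is a product of matrices $\sigma(x)$ and of at least one $\pm J_j$, where each such $j$ is an edge on the path that $w$ traces from $g$. Since $\Gamma$ has girth greater than $L$, this path repeats no edge.

Let $j$ be the largest index that occurs in $O_g$. Then $O_g=O'J_jO''$, where $O'$ and $O''$ are orthogonal and act on $\mathbb R^{n_{j-1}}$. The projections $O'^\top\Pi O'$ and $O''\Pi O''^\top$ on that space have rank at most $n_{j-1}/D$. Hence $\|\Pi O_g\Pi\|\le\eta$ by (5). Summing over $w$ proves (6).

*Step 4: Bounding the $L$th power.* Expand
$$B(\pi)^L=\sum_{j=0}^L\ \sum_{r_0+\dots+r_j=L-j}c^{L-j}s^j\,M_0^{r_0}M_1M_0^{r_1}\cdots M_1M_0^{r_j},$$
and substitute (4). We group the terms by their number of $Z$ factors.

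*No $Z$ factor.* In the expansion of any power $a\le L$, the norms of these terms sum to at most
$$\sum_j\binom aj s^j(2K)^{j+1}(2tK)^j\le2K\Lambda_1^a.$$

*Exactly one $Z$ factor.* Such a term consists of a prefix of length $a$, a factor $c^rZ_r$, and a suffix of length $L-a-r$. Neither the prefix nor the suffix contains a $Z$. The total norm is at most
$$\sum_{a,r}2K\Lambda_1^a\cdot C(c\Lambda)^r\cdot2K\Lambda_1^{L-a-r}\le4K^2C(L+1)^2\Lambda_1^L.$$

*At least two $Z$ factors.* In each product, fix the first and the last $Z$, and recombine the factors $Y_r+Z_r$ between them into powers of $M_0$. Every resulting term contains
$$Z_rWZ_{r'}=Z_r(\Pi W\Pi)Z_{r'}$$
with $W$ as in (6). The number of terms and the norms of their other factors are bounded in terms of $t,K,C,\Lambda,L$. Choose $\eta$ so that their total norm is at most $1$.

By (3), $\|B(\pi)^L\|\le(\Lambda')^L$. Since $\|B(\pi)\|\le2tK$, we conclude that $\|B(\pi)^r\|\le(2tK)^L(\Lambda')^r$ for all $r$. ∎

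## Appendix D: Proof of Theorem 1

The reductions here are standard; see [11]. We give them to check that no constant depends on $D$.

*Upper bound.* It suffices to prove the following for fixed degree and fixed $\zeta\in(0,1)$. There is an explicit $\pi$ such that every symmetric polynomial $q$ with $D\times D$ coefficients satisfies
$$\zeta I\preceq q(\lambda)\preceq I\quad\Longrightarrow\quad q(\pi)\succ0.\tag{7}$$
Indeed, if $\|p(\lambda)\|=1$, we apply (7) to $q=I-(1+\epsilon)^{-2}p^\top p$.

We first reduce (7) to degree one. Let $q=\sum_wa_w\otimes w$ have degree at most $2k$. Its coefficients have norm at most $1$. For each pair $\{w,w^{-1}\}$ of nontrivial words, write $w=u^{-1}v$ with $|u|,|v|\le k$, and put $f_w=I\otimes u-a_w\otimes v$. Let $f$ be the column of the $f_w$. Then $a=q+f^\top f$ has degree zero, and
$$q'=\begin{pmatrix}a&f^\top\\f&I\end{pmatrix}=\begin{pmatrix}I&f^\top\\0&I\end{pmatrix}\begin{pmatrix}q&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\f&I\end{pmatrix}$$
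has degree at most $k$.

Now $q'(\pi)\succ0$ if and only if $q(\pi)\succ0$. Since $\|f(\lambda)\|$ is bounded by a constant, a multiple of $q'$ satisfies the hypothesis of (7) with another constant $\zeta$. Its coefficients have size $O(D)$. A bounded number of repetitions reaches degree one.

So let $q=a_1+\sum_xa_x\otimes x$, where $1$ denotes the empty word. Let $G(w)$ be block $(w,1)$ of $q(\lambda)^{-1}$. For a reduced word $xv$, let $T$ be the set of reduced words ending in $xv$, and let $q_T$ be the compression of $q(\lambda)$ to $T$. The equation $q(\lambda)G=\delta_1I$, restricted to $T$, reads
$$q_T\,G|_T=-\delta_{xv}\,a_xG(v).$$
The operator $q_T$ is invertible and, up to right translation, depends only on $x$. Thus $G(xv)=c_xG(v)$ for a matrix $c_x$, and $G(w)=c_wG(1)$ for every reduced $w$.

Both the column and the row formed by the blocks $G(w)$ with $|w|=r$ are submatrices of $\sum_{j\ge r}(I-q(\lambda))^j$. For the row, use that $G(w)$ is also block $(1,w^{-1})$ of $q(\lambda)^{-1}$. Since $G(1)\succeq I$, we get
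$$\Big\|\sum_{|w|=r}c_w^\top c_w\Big\|,\ \Big\|\sum_{|w|=r}c_wc_w^\top\Big\|\ \le\ \zeta^{-2}(1-\zeta)^{2r}.$$

Define a nonbacktracking pencil by $b_x=\sum_{y\ne x^{-1}}E_{x,y}\otimes c_x$. Lemma 1 gives
$$\|B(\lambda)^r\|\le2t\zeta^{-2}(r+1)(1-\zeta)^r.$$
Hence $B/(1-\zeta/2)\in\mathcal B(2tD,K)$ for a constant $K$. Take $\pi$ from Theorem 3 with $\Lambda(1-\zeta/2)<1$. Then $B(\pi)^r\to0$.

Let $G_{r,x}$ be the sum of $G(w)\otimes\pi(w)$ over words of length $r\geq 1$ with first letter $x$. It equals the sum of the blocks in row $x$ of $B(\pi)^r$, multiplied on the right by $G(1)/(2t-1)$. Thus $G_{r,x}\to0$. Comparing coefficients in $q(\lambda)G=\delta_1I$ gives
$$q(\pi)\sum_{|w|\le r}G(w)\otimes\pi(w)=I+\sum_x\sum_{y\ne x^{-1}}\big(a_x\otimes\pi(x)\big)G_{r,y}-\sum_x\big(a_{x^{-1}}\otimes\pi(x^{-1})\big)G_{r+1,x}.$$
The right side tends to $I$, so $q(\pi)$ is invertible. The same argument, with the same $\pi$, applies to $(1-\tau)q+\tau I$ for all $\tau\in[0,1]$. By continuity of eigenvalues, $q(\pi)\succ0$.

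*Lower bound.* Let $k=\lceil C'\log D\rceil$, and take a group $\Gamma$ of girth greater than $4ks$ from (F4). Use $\pi=\mathrm{reg}_\Gamma\otimes\pi_0$, where $\pi_0$ satisfies the upper bound for coefficients of size $D|\Gamma|$. By (F5), $\pi$ satisfies the upper bound for size $D$.

Haagerup's inequality [21] implies that a scalar polynomial of degree at most $r$ has norm in $\lambda$ at most $(r+1)^{3/2}$ times the Euclidean norm of its coefficients. Apply this to the entries of $h=(p^\top p)^k$. With $\mathrm{tr}$ denoting the normalized trace, the girth gives $\mathrm{tr}\,h(\lambda)^2=\mathrm{tr}\,h(\pi)^2$. Hence
$$\|p(\lambda)\|^{4k}\le\sum_{i,j}\|h_{ij}(\lambda)\|^2\le(2ks+1)^3D\,\mathrm{tr}\,h(\pi)^2\le(2ks+1)^3D\,\|p(\pi)\|^{4k}.$$
A sufficiently large constant $C'$ completes the proof. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

We first balance the nodes using a large constant redundancy. Theorem 3 then reduces the redundancy to $\beta$.

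*Lemma 5:* Fix $\eta>0$. There is a power $t$ of $4$ with the following property. For every $m\ge2$, there are explicit orthogonal $U_1,\dots,U_t$ of some size $D=m^{O(1)}$, and a polynomial-time computable map $\nu:[D]\to[m]$ with fibers of equal size, such that
$$\Big\|\frac1t\sum_jU_j^\top\mathrm{diag}(w\circ\nu)U_j-\bar wI\Big\|\le\eta\qquad\text{for all }w\in[0,1]^m,$$
where $\bar w$ is the mean of $w$.

*Proof:* Fix a power $h\ge2/\eta$ of $4$. Choose a power $n=O(m)$ of $4$ so large that $m/n\le\eta$, $1/\log n\le\eta$ and $n\ge2h$. Take $N$, $d$ and $\mathrm{Ext}$ from (F3), and $K_1,\dots,K_h$ on $\mathbb R^N$ from (F2).

Suppose that $(U_j,\nu)$ is a system for $d$ nodes with error $\eta$. For $m$ nodes, use the matrices $K_i\otimes U_j\otimes I_m$ and the labels
$$(u,y,z)\mapsto\mathrm{Ext}(u,\nu(y))+z\pmod m,$$
where the value of $\mathrm{Ext}$ is read as an integer in $[0,n)$. The coordinate $z\in\mathbb Z_m$ makes all fibers equal in size.

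Fix $w$ and $z$, and average first over $j$. The result is block diagonal in $u$. By (F3), its blocks are within $3\eta$ of $\bar wI$, except for at most $2n^2$ blocks, which are within $1$. By (F1) and (F2), averaging over $i$ reduces the norm of the exceptional part to at most $2/h\le\eta$. The new error is thus at most $4\eta$.

Two such reductions leave a problem with $d_2=(\log\log n)^{O(1)}$ nodes. For this problem take $\nu$ to be the identity and the $U_j$ independent and Haar distributed. For a fixed unit vector $v$ and $w\in\{0,1\}^{d_2}$, concentration on a product of spheres shows that
$$\frac1t\sum_jv^\top U_j^\top\mathrm{diag}(w)U_jv$$
differs from $\bar w$ by more than $\eta/4$ with probability at most $2e^{-\Omega(\eta^2td_2)}$.

Take a union bound over $w$ and over a $1/4$-net of size $9^{d_2}$. It shows that error $\eta/2$ is possible with $t=O(\eta^{-2})$. By (F7) we can find a system with error $\eta$, and convexity extends the bound to $w\in[0,1]^{d_2}$. The final error is at most $16\eta$, and we rescale $\eta$. ∎

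*Lemma 6:* Fix a dyadic rational $\rho\in(0,1)$ and $c,\delta\in(0,1)$, and write $\bar\rho=1-\rho$. For every $m\ge2$ there is an explicit tight $S$ with $m$ blocks of equal size and redundancy $1/\rho$ such that
$$\sum_{k=1}^m\frac{\|S_kv\|^2}{1+\sigma_k}\ge\bar\rho-\delta\tag{8}$$
for every unit vector $v$ and every $\sigma\in\mathbb R^m$ that has mean $0$, variance at most $\rho/\bar\rho$, and $c\le1+\sigma_k\le1/c$ for all $k$.

*Proof:* Let $\xi\in(0,c/2]$ be small. Take $t,D,U_i,\nu$ from Lemma 5, with $\eta$ small in terms of $\xi,c,\rho$. Repeating the $U_i$, we may assume that $\rho t$ is an integer. Let $\pi$ be a representation on $\mathbb R^N$ of the free group with generators $x_{ij}$, $i,j\in[t]$. It is specified below.

On $\mathbb R^D\otimes\mathbb R^t\otimes\mathbb R^t\otimes\mathbb R^N$, let $P_{ij}=E_{i,i}\otimes E_{j,j}$ act on the two middle factors. Define
$$R=\Big(\sum_iU_i\otimes E_{i,i}\Big)(I\otimes H),\qquad W=\sum_{i,j}P_{ij}\otimes\pi(x_{ij}),\qquad S=RWV.$$
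Here $R$ acts on the first two factors, and $V$ consists of the first $\rho t$ columns of $H$ and maps into the third. Assign a row of $S$ whose first coordinate is $y$ to node $\nu(y)$. Then $S$ is tight, with blocks of equal size and redundancy $1/\rho$.

Fix $\sigma$ and let $\Sigma_0=R^\top\mathrm{diag}(\sigma\circ\nu)R$. The entries of $H$ have equal modulus. So, with respect to the second factor, all diagonal blocks of $\Sigma_0$ equal
$$\Delta=\frac1t\sum_iU_i^\top\mathrm{diag}(\sigma\circ\nu)U_i.$$
Those of $\Sigma_0^2$ equal the corresponding average $\Delta_2$ for $\sigma^2$. By Lemma 5 and the choice of $\eta$,
$$\|\Delta\|\le\xi,\qquad\Delta_2\preceq(1+\xi)^2(\rho/\bar\rho)I.$$

Put $\Sigma=\Sigma_0-\Delta$ and $\Theta=VV^\top/\rho-I$. Then
$$P_{ij}\Sigma P_{ij}=P_{ij}\Theta P_{ij}=0,\qquad P_{ij}\Sigma^2P_{ij}=(\Delta_2-\Delta^2)P_{ij},\qquad P_{ij}\Theta^2P_{ij}=(\bar\rho/\rho)P_{ij}.\tag{9}$$

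Define a pencil with coefficients of size $2Dt^2$ by $b_x=TQ_x$, where
$$T=\begin{pmatrix}0&\sqrt{\bar\rho/\rho}\;\Sigma\\ \sqrt{\rho/\bar\rho}\;\Theta&0\end{pmatrix},\qquad Q_{x_{ij}}=\begin{pmatrix}0&0\\0&P_{ij}\end{pmatrix},\qquad Q_{x_{ij}^{-1}}=\begin{pmatrix}P_{ij}&0\\0&0\end{pmatrix}.$$
It is nonbacktracking by (9). Let $\mathcal E(M)=\sum_xQ_xMQ_x$. Again by (9), both $\mathcal E(T^\top T)$ and $\mathcal E(TT^\top)$ are at most $(1+\xi)^2I$.

The first of these bounds gives $\sum_{|w|=r}b_w^\top b_w\preceq(1+\xi)^{2r}I$ by induction. For $M_r=\sum_{|w|=r}b_wb_w^\top$ we have $M_r=T\mathcal E(M_{r-1})T^\top$. The second bound then gives $\mathcal E(M_r)\preceq(1+\xi)^{2r}I$, and hence $\|M_r\|\le\|T\|^2(1+\xi)^{2r-2}$ for $r\geq 1$. By Lemma 1,
$$\|B(\lambda)^r\|\le(r+1)\max\{1,\|T\|\}(1+\xi)^r.$$

Thus $B/(1+\xi)^2\in\mathcal B(2Dt^2,K)$, where $K$ depends only on $\xi,c,\rho$. Take $\pi$ from Theorem 3 with this $K$ and $\Lambda=1+\xi$. This choice does not depend on $\sigma$.

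Let $\Theta'=W\Theta W^\top$. The matrix $B(\pi)^2$ is block diagonal with first block $\Sigma\Theta'$, so the spectral radius of $\Sigma\Theta'$ is at most $(1+\xi)^6$. For $0\le\kappa\le\kappa_0:=(1+\xi)^{-4}$ we have $I+\kappa\Sigma\succeq(c/2)I$ and $I+\kappa\Theta'\succ0$. Moreover,
$$(I+\kappa\Sigma)\Big[(I+\kappa\Sigma)^{-1}+(I+\kappa\Theta')^{-1}-I\Big](I+\kappa\Theta')=I-\kappa^2\Sigma\Theta',$$
and the right side is invertible. The bracket is symmetric and equals $I$ at $\kappa=0$. It is therefore positive definite at $\kappa_0$.

Evaluate the bracket at the unit vector $z=WVv$, which satisfies $\Theta'z=(\bar\rho/\rho)z$:
$$z^\top(I+\kappa_0\Sigma)^{-1}z\ \ge\ 1-\frac1{1+\kappa_0\bar\rho/\rho}\ =\ \bar\rho-O(\xi).$$
The left side differs by $O(\xi)$ from $z^\top(I+\Sigma_0)^{-1}z$, which is the sum in (8). The implied constants depend only on $c$ and $\rho$, so a sufficiently small $\xi$ proves the lemma. ∎

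*Proof of Theorem 2:* We may assume $\epsilon<1$. Choose a dyadic $\rho\in(1/\beta,1)$ with $\sqrt{\bar\rho}\ge\sqrt{1-1/\beta}-\epsilon$. Put
$$M=\frac2{\epsilon\rho^{3/2}\bar\rho},\qquad c=\min\Big\{\epsilon\sqrt\rho,\ \frac1{1+M/\sqrt{\bar\rho}}\Big\},\qquad\delta=\frac{\epsilon\rho\bar\rho}4,$$
and take $S$ from Lemma 6.

For a unit vector $v$, let $y_k=\sqrt m\,\|S_kv\|$, and let $\mathbb E$ denote the average over $k$. Then $\mathbb Ey^2=1$. Suppose, for a contradiction, that $\mu:=\mathbb Ey\le\sqrt{\bar\rho}-\epsilon$. Define
$$b=\sqrt{\bar\rho(1-\mu^2)/\rho},\qquad a=b-\mu,\qquad y'=\min\{y,M\},\qquad\sigma=\frac{y'-\mathbb Ey'}b.$$
We have $\sqrt{\bar\rho}\le b\le\rho^{-1/2}$ and $a\ge\epsilon$. Truncation does not increase variance, so $\sigma$ has variance at most $(1-\mu^2)/b^2=\rho/\bar\rho$. Also
$$c\le\frac{y'+a}b\le1+\sigma\le\frac1c.$$
Thus (8) applies to $\sigma$.

On the other hand, apply Jensen's inequality to the concave function $y/(y+a)$, under the probability weights $y_k/(m\mu)$. It gives $\mathbb E[y^2/(y+a)]\le\mu/(1+a\mu)$. Hence
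$$\mathbb E\frac{y^2}{1+\sigma}\ \le\ \frac{b\mu}{1+a\mu}+\frac bM\ =\ \frac{\bar\rho\,\mu}{\mu+\rho a}+\frac bM\ \le\ \bar\rho(1-\epsilon\rho)+\frac{\epsilon\rho\bar\rho}2\ =\ \bar\rho-2\delta.$$
The first equality uses $1+a\mu=b\mu+b^2\rho/\bar\rho$. The inequality after it uses $a\ge\epsilon$ and $\mu+\epsilon\le1$. This contradicts (8). So $S$ satisfies (1) with $2\epsilon$ in place of $\epsilon$, and we rescale $\epsilon$.

This matrix has block size $\ell_0=m^{O(1)}$ and $\rho m\ell_0$ columns. For general $\ell$, take the direct sum of $\lfloor\ell/\ell_0\rfloor$ copies. Give node $k$ the $k$th block of each copy, and pad with zero rows. Inequality (1) is preserved, because Minkowski's inequality gives
$$\sum_k\Big(\sum_j\|S_kv_j\|^2\Big)^{1/2}\ge\Big(\sum_j\Big(\sum_k\|S_kv_j\|\Big)^2\Big)^{1/2}.$$

If $\ell\ge m^C$ with $C$ large enough, there are at least $\rho m(\ell-\ell_0)\ge m\ell/\beta$ columns. Keeping $n$ of them preserves tightness and (1). The running time and the operation count follow from explicitness. ∎

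*Proof of Corollary 1:* For unit $v$, the profile $(\|S_iv\|)_i$ is a unit vector in $\mathbb R^m$. By (1), its angle with the constant vector is at most $\varphi$. The constant vector makes angle $\psi$ with the coordinate subspace $\mathbb R^{A^c}$. The angle between the profile and that subspace therefore lies between $\max\{\psi-\varphi,0\}$ and $\psi+\varphi$. Its cosine is $\|S_{A^c}v\|$. Now apply Proposition 1. ∎

## Appendix F: Proofs of Propositions 1–3

*Proof of Proposition 1:* Let $M=S_{A^c}^\top S_{A^c}$ have extreme eigenvalues $a\le b$. If $a=0$, take $X$ to be a nonzero vector in its kernel and $\mathcal C=\mathbb R$. Every $\theta$ then solves the encoded problem, and the error is unbounded.

Let $a>0$, and put $u=X\theta^*-y$ and $v=X\hat\theta-y$. Optimality of $\hat\theta$ gives $\langle Mv,u-v\rangle\ge0$. Since $(M-aI)(bI-M)\succeq0$,
$$2\sqrt{ab}\,\|Mv\|\|v\|\le\|Mv\|^2+ab\|v\|^2\le(a+b)\langle Mv,v\rangle\le(a+b)\|Mv\|\|u\|.$$
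So the error is at most $(a+b)^2/(4ab)$, which is the stated expression with $\kappa^2=b/a$.

For equality when $a<b$, take unit eigenvectors $f_a,f_b$ and put $v=\sqrt b\,f_a+\sqrt a\,f_b$. Let $y=-v$ and $\mathcal C=\mathbb R$. Let $X$ be a nonzero vector in the span of $f_a,f_b$ that is orthogonal to $Mv$. Then $\hat\theta=0$, $\|v\|^2=a+b$, and
$$\|u\|^2=\frac{\langle Mv,v\rangle^2}{\|Mv\|^2}=\frac{4ab}{a+b}.\qquad∎$$

*Proof of Proposition 2:* The traces of the matrices $S_i^\top S_i$ sum to $n$, and each has rank at most $\ell$. Hence $\|S_iv\|^2\ge1/\beta$ for some $i$ and some unit $v$. The squared norms of the other blocks of $Sv$ sum to at most $1-1/\beta$. By the Cauchy–Schwarz inequality, $\sum_j\|S_jv\|\le1+\sqrt{m(1-1/\beta)}$. ∎

*Proof of Proposition 3:* We use the normalization $S^\top S=2I$ of [1]. On $\mathbb F_q$, the matrix $SS^\top-I$ has entries $-\chi(a-b)/\sqrt q$, where $\chi$ is the quadratic character. Its off-diagonal entries at the isolated vertex are $1/\sqrt q$.

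Let $k$ be a nonresidue. By the evaluation of the quadratic Gauss sum, the vector $a\mapsto e^{2\pi\mathrm ika/q}$, extended by zero, is an eigenvector of $SS^\top$ with eigenvalue $2$. It therefore lies in the complexified range of $S$.

Fix $L$. By Weil's bound for character sums, every sufficiently large $q$ has a run of $L$ consecutive nonresidues. Let $a_0$ be a central row of node $1$, and sum over the run:
$$f(a)=\sum_ke^{2\pi\mathrm ik(a-a_0)/q}.$$
Then $\|f\|^2=qL$, while summing the geometric series gives $|f(a)|=O(m)$ outside node $1$. For $A=\{1\}$, the smallest eigenvalue of $S_{A^c}^\top S_{A^c}$ is thus $O(m^2/L)$. The largest is $2$, since $\ell<n$. As $L$ is arbitrary, Proposition 1 gives $\gamma(S,1)\to\infty$. ∎
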